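# Three Objectives but Not Four: The Clarke Coderivative of the Frontier Map in Smooth, Strongly Convex, Unconstrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toan and Thuy expressed the Clarke coderivative of the frontier map of a multi-objective parametric optimal control problem, at strictly positive weights, through the adjoint equation. They assume that the frontier map is itself regular. We determine for how many objectives this assumption can be removed. Consider an efficient $L^2$ control that is interior to the control set and satisfies a well-posedness condition and a local strong convexity condition. Both conditions are automatic in strongly convex problems. The adjoint formula is then exact for up to two objectives if the data are of class $C^{1,1}$, and for up to three if they are also of class $C^2$. Both bounds are sharp. In particular, we construct an unconstrained, strongly convex linear-quadratic problem with four objectives and an efficient point at which every value of the Clarke coderivative is the whole infinite-dimensional dual space, while the adjoint system has no solution for positive weights. With non-Lipschitz gradients, or with one active linear control constraint, the formula can fail for two objectives.

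**Keywords** Multi-objective optimal control · Frontier map · Clarke coderivative · Adjoint equation · Linear-quadratic problem

**Mathematics Subject Classification** 49J53 · 49K40 · 49N10 · 90C29 · 90C31

## 1 Introduction

When a control system is judged by several costs, the optimal value is replaced by a set of efficient cost vectors. The frontier map describes how this set depends on the initial state and on external inputs. With one cost, the gradient of the optimal value is read from the adjoint equation, and one would like a similar rule for several costs.

Recently, Toan and Thuy [11] obtained such a rule for the Clarke coderivative of the frontier map under nonlinear state equations, following their work [10] on linear ones. Their theorem allows any number of objectives and $C^1$ data. However, it requires regularity of several multifunctions, including the frontier map that one wants to differentiate. This raises the question of how much of the theorem survives without these hypotheses.

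Frontier maps have been studied through tangent cones since the work of Tanino [9]; see [2] for recent second-order results under uniform Henig efficiency. In the dual approach, Huy, Mordukhovich and Yao [7] and Xue [12] estimated their coderivatives, An and Tung [1] computed Fréchet coderivatives of profile maps in convex problems, and Chuong [4] treated the Clarke coderivative in mathematical programming. For a fixed parameter, Hamada et al. [6] parametrized the frontier of a strongly convex problem by the simplex of weights, and Gebken, Peitz and Dellnitz [5] related the edge of the Pareto critical set to multipliers with zero components. We are not aware of a result in which the validity of the adjoint formula depends on the number of objectives.

In this paper we show that it does, and we find the exact dependence. Let $s$ be the number of objectives. For problems with $L^2$ controls whose costs are strongly convex functions of the control, the answer is as follows.

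| Class of strongly convex problems | The formula holds for all positive weights, at all efficient points of all problems in the class, if and only if |
|---|---|
| $C^1$ or $C^{1,\beta}$ data ($0<\beta<1$), no control constraint | $s=1$ |
| $C^{1,1}$ data, no control constraint | $s\le2$ |
| $C^2$ or linear-quadratic data, no control constraint | $s\le3$ |
| Linear-quadratic data, controls in a half-space | $s=1$ |

The positive results also cover nonconvex costs and nonlinear state equations, under conditions (H1) and (H2) of Sect. 3. The main example has four objectives. It satisfies all hypotheses of the upper estimate in [11] except normal regularity of the frontier map, and the Clarke tangent cone to the graph of that map is $\{0\}$. Hence no nontrivial upper estimate of the Clarke coderivative holds for it.

The numbers in the table have a geometric explanation. When all multipliers give weight zero to two objectives, the frontier can have a corner. The directions that enter the frontier from this corner depend on the Hessian of the weighted cost, and the Clarke tangent cone keeps only the directions common to all nearby corners. Incompatible Hessians can come from a discontinuous second derivative, which takes one more objective, or from two different multipliers, which takes two more.

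Section 2 states the problem and the adjoint formula. Section 3 proves the positive results for programming problems in Hilbert spaces. Section 4 transfers them to optimal control and constructs the examples.

## 2 Problem Formulation and Preliminaries

### 2.1 The Control Problem

We consider the problem of [11] in its Hilbert space form. Put
$$U=L^2([0,1],\mathbb R^{n_u}),\qquad W=\mathbb R^{n_x}\times L^2([0,1],\mathbb R^{n_\theta}),$$
and let $\mathcal U\subset U$ be closed and convex. For a parameter $w=(\alpha,\theta)\in W$, the costs
$$J^i=g^i(x(1))+\int_0^1L^i(t,x(t),u(t),\theta(t))\,dt,\qquad i=1,\dots,s,\tag{1}$$
are minimized in the Pareto sense subject to
$$\dot x=\varphi(t,x)+B(t)u+T(t)\theta,\qquad x(0)=\alpha,\qquad u\in\mathcal U.\tag{2}$$
All data are measurable in $t$. The assumptions of [11] take the following form, and they are in force for all control problems below.

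- **(A1)** $L^i(t,\cdot)$ and $g^i$ are $C^1$, $L^i(\cdot,0,0,0)\in L^2$, and $|\nabla L^i(t,x,u,\theta)|\le c(1+|x|+|u|+|\theta|)$.
- **(A2)** $B$ and $T$ are essentially bounded.
- **(A3)** $\varphi(t,\cdot)$ is $C^1$, $\varphi(\cdot,0)\in L^2$, and $\varphi_x(t,\cdot)$ is bounded and Lipschitz on bounded sets, uniformly in $t$.

The data are *of class $C^{1,1}$* if, in addition, $\nabla g^i$ is locally Lipschitz and $\nabla L^i(t,\cdot)$ is Lipschitz on each set $\{(x,u,\theta):|x|\le R\}$, uniformly in $t$. They are *of class $C^2$* if they are of class $C^{1,1}$ and $L^i(t,\cdot)$, $\varphi(t,\cdot)$, $g^i$ are twice continuously differentiable.

### 2.2 Tangents, Normals and Coderivatives

Let $S$ be a subset of a Hilbert space and $\bar z\in S$. We use the standard notions of [8].

The *Clarke tangent cone* $T_C(\bar z;S)$ consists of all $h$ such that, whenever $S\ni z_n\to\bar z$ and $\tau_n\downarrow0$, there are $h_n\to h$ with $z_n+\tau_nh_n\in S$. It is a closed convex subcone of the Bouligand tangent cone $T_B(\bar z;S)$. Its negative polar is the *Clarke normal cone* $N_C(\bar z;S)$. The *Fréchet normal cone* $\hat N(\bar z;S)$ consists of all $z^*$ with $\langle z^*,z-\bar z\rangle\le o(\|z-\bar z\|)$ for $z\in S$. The set is *tangentially regular* at $\bar z$ if $T_C=T_B$, and *Fréchet normally regular* if $\hat N=N_C$.

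We shall repeatedly use the following known fact.

**Lemma 2.1** *If $S\ni z_n\to\bar z$, $z_n^*\in\hat N(z_n;S)$ and $z_n^*\to z^*$, then $z^*\in N_C(\bar z;S)$.*

*Proof* Choose $\tau_n\downarrow0$ so that $\langle z_n^*,z-z_n\rangle\le\|z-z_n\|/n$ for $z\in S$ with $\|z-z_n\|\le n\tau_n$. Given $h\in T_C(\bar z;S)$, insert $z=z_n+\tau_nh_n\in S$, where $h_n\to h$. In the limit, $\langle z^*,h\rangle\le0$. □

The *Clarke coderivative* of $\mathcal F:W\rightrightarrows\mathbb R^s$ is
$$D_C^*\mathcal F(\bar w,\bar y)(y^*)=\{w^*:(w^*,-y^*)\in N_C((\bar w,\bar y);\operatorname{gph}\mathcal F)\}.$$
We often write a normal as a linear functional of $(w,y)$. Inequalities between vectors, including strict ones, are componentwise.

### 2.3 Reduction to a Programming Problem

Let $\mathcal O$ be the set of $(w,u)\in W\times U$ for which the Cauchy problem in (2) has a solution on $[0,1]$, and let $f(w,u)\in\mathbb R^s$ be the corresponding cost vector. By Lemma 4.1 below, $\mathcal O$ is open and $f$ is $C^1$. Put
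$$F(w)=\{f(w,u):u\in\mathcal U,\ (w,u)\in\mathcal O\},\qquad\mathcal F(w)=\operatorname{Min}_{\mathbb R^s_+}F(w).$$
Then $\mathcal F$ is the *frontier map*. A feasible control $u$ is *efficient at $w$* if $f(w,u)\in\mathcal F(w)$.

Fix a control $\bar u$ that is efficient at $\bar w$, and write
$$\bar y=f(\bar w,\bar u),\qquad A=\nabla_uf(\bar w,\bar u),\qquad E=\nabla_wf(\bar w,\bar u).$$
Unless another set is named, $T_C$ and $N_C$ refer to $\operatorname{gph}\mathcal F$ at $(\bar w,\bar y)$. Define
$$M(y^*)=\begin{cases}\{E^*y^*\}&\text{if }-A^*y^*\in N(\bar u;\mathcal U),\\ \emptyset&\text{otherwise.}\end{cases}$$
The *adjoint formula* is the statement
$$D_C^*\mathcal F(\bar w,\bar y)(y^*)=M(y^*)\qquad\text{for all }y^*>0.\tag{3}$$

For $\bar u\in\operatorname{int}\mathcal U$, [11, Corollary 4.1] gives the inclusion $\subset$ in (3) under the following hypotheses.

- **(R1)** The domination property holds: $F(w)\subset\mathcal F(w)+\mathbb R^s_+$ for $w$ near $\bar w$.
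- **(R2)** For $(w,y)\in\operatorname{gph}(\mathcal F+\mathbb R^s_+)$ near $(\bar w,\bar y)$, there is $y'\in\mathcal F(w)$ with $y'\le y$ and $|y'-\bar y|\le C(\|w-\bar w\|+|y-\bar y|)$.
- **(R3)** The graphs of $F$ and $F+\mathbb R^s_+$ are tangentially regular at $(\bar w,\bar y)$.
- **(R4)** The graph of $\mathcal F$ is Fréchet normally regular at $(\bar w,\bar y)$.

The hypotheses used there for the opposite inclusion require, in particular:

- **(R5)** For $(w,y)\in\operatorname{gph}F$ near $(\bar w,\bar y)$, there is $u$ with $f(w,u)=y$ and $\|u-\bar u\|\le C(\|w-\bar w\|+|y-\bar y|)$.

## 3 The Adjoint Formula in Multi-objective Programming Problems

In this section $W$ and $U$ are arbitrary Hilbert spaces, and $f$ is any $C^1$ map from an open set $\mathcal O\subset W\times U$ to $\mathbb R^s$. We keep the notation of Sect. 2.3. Let $\Delta$ be the unit simplex of $\mathbb R^s$, and put $f_\ell=\sum_i\ell_if^i$.

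If $u$ is efficient at $w$, the convex set $\nabla_uf(w,u)(\mathcal U-u)$ misses $-\operatorname{int}\mathbb R^s_+$. Separation gives a *multiplier*, that is, a vector $\lambda\in\Delta$ with $-\nabla_uf_\lambda(w,u)\in N(u;\mathcal U)$. Let $\Lambda$ be the compact convex set of multipliers at $(\bar w,\bar u)$, and put
$$I_0=\{j:\lambda_j=0\text{ for all }\lambda\in\Lambda\}.$$

We use a well-posedness condition and a local convexity condition.

- **(H1)** Property (R1) holds. Moreover, if $w_n\to\bar w$, $u_n$ is feasible at $w_n$ and $\limsup_nf^i(w_n,u_n)\le\bar y_i$ for all $i$, then $u_n\to\bar u$.
- **(H2)** There are $\kappa,r>0$ such that $f_\ell(w,\cdot)$ is $\kappa$-strongly convex on the ball $\|u-\bar u\|\le r$ whenever $\|w-\bar w\|\le r$, $\ell\ge0$ and $\operatorname{dist}(\ell,\Lambda)\le r$.

For $f\in C^2$, condition (H2) says that $\nabla^2_{uu}f_\lambda(\bar w,\bar u)$ is coercive for every $\lambda\in\Lambda$. We call the problem *strongly convex* if $\mathcal O=W\times U$ and all functions $f^i(w,\cdot)$ are strongly convex with a common constant $\kappa$.

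**Lemma 3.1** *In a strongly convex problem, (H1) and (H2) hold at every efficient control. The efficient controls at $w$ are exactly the minimizers over $\mathcal U$ of the functions $f_\ell(w,\cdot)$, $\ell\in\Delta$.*

*Proof* Condition (H2) is clear. The last assertion follows from the existence of multipliers and the uniqueness of the minimizers. Given $y\in F(w)$, the minimizer of $\sum_if^i(w,\cdot)$ over $\{u\in\mathcal U:f(w,u)\le y\}$ is efficient, which proves (R1). Finally, for $\lambda\in\Lambda$ and sequences as in (H1), strong convexity at $\bar u$ gives
$$f_\lambda(w_n,u_n)\ge\langle\lambda,\bar y\rangle-o(1)(1+\|u_n-\bar u\|)+\tfrac\kappa2\|u_n-\bar u\|^2.$$
Hence $u_n\to\bar u$. □

We also need two degrees of smoothness.

- **(S1)** $\nabla_uf$ is Lipschitz near $(\bar w,\bar u)$.
- **(S2)** There are bounded linear operators $H_i$ on $U$ such that, for all $v\in U$, $(w_n,u_n)\to(\bar w,\bar u)$ and $\tau_n\downarrow0$,
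$$\tau_n^{-1}\big[\nabla_uf^i(w_n,u_n+\tau_nv)-\nabla_uf^i(w_n,u_n)\big]\to H_iv.$$

Condition (S2) is weaker than $f\in C^2$, which is rarely true of nonquadratic integral functionals on $L^2$.

Suppose that $\bar u\in\operatorname{int}\mathcal U$ and that (H1), (H2) hold. We decrease $r$ so that the ball in (H2) lies in $\mathcal U$. Let $y=f(w,u)\in\mathcal F(w)$, and let $\lambda$ be a multiplier at $(w,u)$. As $(w,y)\to(\bar w,\bar y)$, condition (H1) and the compactness of $\Delta$ give
$$u\to\bar u,\qquad\nabla_uf_\lambda(w,u)=0,\qquad\operatorname{dist}(\lambda,\Lambda)\to0.\tag{4}$$
Thus (H2) applies to $f_\lambda(w,\cdot)$. Moreover, in the range of (H2),
$$f_\ell(w,u')\le f_\ell(w,\tilde u)\quad\Longrightarrow\quad\|u'-\tilde u\|\le\tfrac2\kappa\|\nabla_uf_\ell(w,\tilde u)\|.\tag{5}$$

The first proposition gives the lower estimate in (3) for any number of objectives.

**Proposition 3.1** *Let $\bar u\in\operatorname{int}\mathcal U$, and let (H1), (H2), (S1) hold. Then there is $C$ such that*
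$$\|u-\bar u\|\le C(\|w-\bar w\|+|y-\bar y|)\tag{6}$$
*whenever $y=f(w,u)\in\mathcal F(w)$ and $(w,y)$ is near $(\bar w,\bar y)$. Consequently, if $y^*\in\mathbb R^s$ and $A^*y^*=0$, then $(E^*y^*,-y^*)$ is a Fréchet normal to $\operatorname{gph}\mathcal F$ at $(\bar w,\bar y)$.*

*Proof* Put $a=\|u-\bar u\|$ and $b=\|w-\bar w\|$, and take $\lambda$ as in (4). By (S1), $\|A^*\lambda\|\le C(a+b)$. The operator $A^*$ is injective on the finite-dimensional space $A(U)$ and vanishes on its orthogonal complement. So $|\langle\lambda,Av\rangle|\le C\|A^*\lambda\|\,|Av|$ for all $v$. Strong convexity and (S1) now give
$$\kappa a^2\le-\langle\nabla_uf_\lambda(w,\bar u),u-\bar u\rangle\le C(a+b)|A(u-\bar u)|+Cab.$$
If $a\le b$, then (6) holds. Otherwise,
$$a\le C\big(|A(u-\bar u)|+b\big)\le C'(|y-\bar y|+b)+o(a),$$
and (6) follows again. By (6),
$$y-\bar y=E(w-\bar w)+A(u-\bar u)+o(\|w-\bar w\|+|y-\bar y|).$$
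Pairing with $y^*$ proves the last assertion. □

The second proposition shows that the frontier follows every linearized motion, up to a decrease of the objectives indexed by $I_0$.

**Proposition 3.2** *Under the assumptions of Proposition 3.1, fix $(h,v)\in W\times U$. There is $C$ such that, for all $(w,y)\in\operatorname{gph}\mathcal F$ near $(\bar w,\bar y)$ and all small $\tau>0$,*
$$y+\tau(Eh+Av-d)+o(\tau)\in\mathcal F(w+\tau h)\tag{7}$$
*for some $d\ge0$ with $|d|\le C$ and $d_i=0$ for $i\notin I_0$. Here $o(\tau)/\tau\to0$ as $(w,y,\tau)\to(\bar w,\bar y,0)$.*

*Proof* Take $u,\lambda$ as in (4), and put $w'=w+\tau h$ and $\tilde u=u+\tau v$. Since $f$ is $C^1$,
$$f(w',\tilde u)=y+\tau(Eh+Av)+o(\tau).$$
By (H1), there is a control $u'$, efficient at $w'$, with $f(w',u')\le f(w',\tilde u)$, and $u'\to\bar u$. By (4) and (S1), $\nabla_uf_\lambda(w',\tilde u)=O(\tau)$. Hence (5) gives $\|u'-\tilde u\|=O(\tau)$. It follows that
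$$\tilde d:=\tau^{-1}\big[f(w',\tilde u)-f(w',u')\big]=\tau^{-1}A(\tilde u-u')+o(1)$$
is nonnegative and bounded.

Being convex, $\Lambda$ contains a vector $\lambda^0$ with $\lambda^0_i>0$ for all $i\notin I_0$. Since $A^*\lambda^0=0$, we have $\langle\lambda^0,\tilde d\rangle=o(1)$. So $\tilde d_i=o(1)$ for $i\notin I_0$. Replacing these components by zero gives $d$. □

The following theorem is the main result of this section.

**Theorem 3.1** *Let $\bar u\in\operatorname{int}\mathcal U$, and let (H1), (H2), (S1) hold. Then (3) holds in each of the following cases:*

1. *$I_0=\emptyset$. In this case (R4) holds, and the equality in (3) is valid for all $y^*\in\mathbb R^s$.*
2. *$I_0$ has one element.*
3. *$\Lambda$ has one element and (S2) holds.*

*In particular, (3) holds if $s\le2$, and also if $s=3$ and (S2) holds.*

*Proof* *Case 1.* By Proposition 3.2, $T_C$ contains the subspace
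$$\mathcal L=\{(h,Eh+Av):h\in W,\ v\in U\}.$$
So every $(w^*,-y^*)\in N_C$ satisfies $w^*=E^*y^*$ and $A^*y^*=0$. By Proposition 3.1, every such pair is a Fréchet normal. This settles the first case.

In the other cases we may assume that $I_0\ne\emptyset$. Fix $y^*>0$. Then $A^*y^*\neq0$, so $M(y^*)=\emptyset$. The coderivative at $y^*$ is empty as well if we can find
$$(0,k)\in T_C\quad\text{with}\quad\langle y^*,k\rangle<0.\tag{8}$$

*Case 2.* Let $I_0=\{j\}$, and take $\lambda^0$ as in the preceding proof. Suppose that $A^*\eta=0$ and $\eta_j>0$. For large $c$, a positive multiple of $\eta+c\lambda^0$ would then belong to $\Lambda$, contrary to $j\in I_0$. Hence $e_j\perp\ker A^*$, and there is $v$ with $Av=-e_j$.

Apply Proposition 3.2 to $(0,v)$. For $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. If $(w,y)\in\operatorname{gph}\mathcal F$ is within $\delta$ of $(\bar w,\bar y)$ and $0<\sigma<\delta$, then there are $y'\in\mathcal F(w)$ and $\sigma'\in[\sigma,(1+C)\sigma]$ with
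$$|y'-y+\sigma'e_j|\le\varepsilon\sigma.$$
Start within $\delta/2$ of $(\bar w,\bar y)$, and let $0<\tau<\delta/8$. Repeat this step with $\sigma=\varepsilon\tau/(1+C)$ until the sum of the numbers $\sigma'$ first reaches $\tau$. That sum is at most $(1+\varepsilon)\tau$. The total displacement is at most $4\tau$, so every step is permitted. The last point $y''\in\mathcal F(w)$ satisfies $|y''-y+\tau e_j|\le3\varepsilon\tau$. Thus (8) holds with $k=-e_j$.

*Case 3.* We vary the weights, as in the parametrization used in [6]. Let $\Lambda=\{\lambda\}$ and $H=\sum_i\lambda_iH_i$. By (H2), $\langle Hv,v\rangle\ge\kappa\|v\|^2$ for all $v$, so $H$ is invertible. Put $v=-H^{-1}A^*y^*\ne0$.

Let $y_n=f(w_n,u_n)\in\mathcal F(w_n)$, $(w_n,y_n)\to(\bar w,\bar y)$ and $\tau_n\downarrow0$. By (4), the corresponding multipliers $\lambda_n$ tend to $\lambda$. For $\ell_n=\lambda_n+\tau_ny^*>0$, condition (S2) gives
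$$\nabla_uf_{\ell_n}(w_n,u_n+\tau_nv)=\tau_n(Hv+A^*y^*)+o(\tau_n)=o(\tau_n).$$
Let $u_n'$ minimize $f_{\ell_n}(w_n,\cdot)$ on the ball in (H2). By (5), $u_n'=u_n+\tau_nv+o(\tau_n)$.

For large $n$, the control $u_n'$ is efficient. Indeed, by (H1) a dominating control would lie in the ball, and it would give a smaller value of $f_{\ell_n}$. Since $f(w_n,u_n')=y_n+\tau_nAv+o(\tau_n)$, we obtain $(0,Av)\in T_C$. Finally, $\langle y^*,Av\rangle=-\langle Hv,v\rangle<0$, which proves (8).

For the last assertion, note that $|I_0|\le s-1$, and that $|I_0|=s-1$ forces $\Lambda$ to be a vertex of $\Delta$. □

The next example shows that (R4) need not hold in the setting of Theorem 3.1.

**Example 3.1** Let $W=U=\mathcal U=\mathbb R$, $\bar w=\bar u=0$ and
$$f(w,u)=\big((u-w)^2,(u+w)^2,(u+1)^2\big).$$
Then (3) holds by Theorem 3.1. For $|w|<1$, the efficient controls form the interval $[-1,|w|]$. So the Bouligand cone to $\operatorname{gph}\mathcal F$ is the nonconvex set $\{(h,0,0,k):k\le2|h|\}$, and the graph is not regular.

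**Remark 3.1** Under the assumptions of Proposition 3.1, condition (R5) fails whenever $\dim U>s$. Indeed, take $0\ne v\in\ker A$ and $\lambda\in\Lambda$, and put $y_\tau=f(\bar w,\bar u+\tau v)$. Then
$$|y_\tau-\bar y|=O(\tau^2),\qquad\langle\lambda,y_\tau-\bar y\rangle\ge\tfrac\kappa2\tau^2\|v\|^2.$$
Under (R5), $y_\tau$ would be attained within $O(\tau^2)$ of $\bar u$, and (S1) would give $\langle\lambda,y_\tau-\bar y\rangle=O(\tau^4)$. So the equality statement of [11] does not apply to any control problem covered by Theorem 3.1.

**Remark 3.2** The restriction on $s$ is specific to the Clarke coderivative. Under the assumptions of Proposition 3.1, the Mordukhovich coderivative [8] equals $M(y^*)$ for all $y^*>0$ and all $s$. One inclusion follows from Proposition 3.1. For the other, let $(w^*,-y^*)$ be a weak limit of $\varepsilon_n$-normals $(w_n^*,-y_n^*)$ at points tending to $(\bar w,\bar y)$, where $\varepsilon_n\downarrow0$. Test these normals on the points (7) with sufficiently small $\tau$. Since $\langle y_n^*,d\rangle\ge0$ for large $n$, we get $\langle w^*,h\rangle\le\langle y^*,Eh+Av\rangle$ for all $(h,v)$. Hence $w^*\in M(y^*)$.

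## 4 The Adjoint Formula in Multi-objective Optimal Control Problems

We return to problem (1)–(2). Conditions (H1), (H2) and strong convexity refer to its reduced cost $f$. The symbol $[t]$ denotes evaluation along the process under consideration. For $y^*\in\mathbb R^s$, let $p$ solve
$$-\dot p=\varphi_x[t]^Tp+\sum_iy_i^*L^i_x[t],\qquad p(1)=\sum_iy_i^*\nabla g^i(x(1)).\tag{9}$$
The adjoint arc of [11] is $-p$.

**Theorem 4.1** *Let (A1)–(A3) hold, and let $\bar u$ be efficient at $\bar w$ and satisfy (H1). Assume one of the following:*

- *(a) $s=1$.*
- *(b) $\bar u\in\operatorname{int}\mathcal U$, (H2) holds, the data are of class $C^{1,1}$, and $s\le2$ or $|I_0|\le1$.*
- *(c) $\bar u\in\operatorname{int}\mathcal U$, (H2) holds, the data are of class $C^2$, and $s\le3$ or $\Lambda$ is a singleton.*

*Then (3) holds. That is, for $y^*>0$ one has $(\alpha^*,\theta^*)\in D_C^*\mathcal F(\bar w,\bar y)(y^*)$ if and only if*
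$$\alpha^*=p(0),\qquad\theta^*=\sum_iy_i^*L^i_\theta[\cdot]+T^Tp,\qquad-\sum_iy_i^*L^i_u[\cdot]-B^Tp\in N(\bar u;\mathcal U).\tag{10}$$

None of the bounds on $s$ can be raised.

**Theorem 4.2** *In each of the following cases there are a strongly convex problem, with a linear state equation and costs jointly convex in $(w,u)$, and an efficient point at which $D_C^*\mathcal F(\bar w,\bar y)(y^*)\not\subset M(y^*)$ for every $y^*>0$.*

1. *$s=4$, $\mathcal U=U$, and the problem is linear-quadratic with coefficients polynomial in $t$. Moreover, (R1)–(R3) hold, $M(y^*)=\emptyset$ for $y^*>0$, and*
$$D_C^*\mathcal F(\bar w,\bar y)(y^*)=W^*\qquad\text{for all }y^*\in\mathbb R^4.$$
2. *$s=3$, $\mathcal U=U$, and the data are of class $C^{1,1}$.*
3. *$s=2$, $\mathcal U=U$, the running costs are quadratic, and the gradients $\nabla g^i$ have local modulus of continuity $O(\omega)$. Here $\omega$ is any prescribed concave modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$.*
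4. *$s=2$, $\mathcal U$ is a closed half-space, and the problem is linear-quadratic.*

**Corollary 4.1** *The equivalences in the table of Sect. 1 hold. Moreover, fix integers $d,e\ge0$, and consider strongly convex problems with $\mathcal U=U$ at efficient points with $\dim\Lambda=d$ and $|I_0|=e$.*

- *Formula (3) holds for all such problems with $C^{1,1}$ data if and only if $e\le1$.*
- *It holds for all such problems with $C^2$ data if and only if $e\le1$ or $d=0$.*

The proof of Theorem 4.1 requires the following lemma.

**Lemma 4.1** *Under (A1)–(A3), the set $\mathcal O$ is open, $f$ is $C^1$, and*
$$\nabla_uf_{y^*}=\sum_iy_i^*L_u^i[\cdot]+B^Tp,\qquad\nabla_wf_{y^*}=\Big(p(0),\ \sum_iy_i^*L^i_\theta[\cdot]+T^Tp\Big).\tag{11}$$
*Data of class $C^{1,1}$ satisfy (S1), and data of class $C^2$ also satisfy (S2).*

*Proof* Since $W^{1,2}$ embeds in $C[0,1]$, the map
$$(x,u,w)\mapsto(\dot x-\varphi(\cdot,x)-Bu-T\theta,\ x(0)-\alpha)$$
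is $C^1$. Its derivative in $x$ is an isomorphism, because linear Cauchy problems are uniquely solvable. By the implicit function theorem and uniqueness for (2), $\mathcal O$ is open and the state is a $C^1$ function of $(w,u)$ with values in $W^{1,2}$. By (A1), the functionals (1) are $C^1$. Integration by parts gives (11).

For $C^{1,1}$ data, the elements $\nabla L^i[\cdot]\in L^2$, $\varphi_x[\cdot]\in L^\infty$ and $\nabla g^i(x(1))$ are locally Lipschitz functions of $(w,u)$. By Gronwall's inequality, so is $p\in C[0,1]$. This proves (S1).

For $C^2$ data, consider the difference quotients in (S2). The corresponding quotients $\eta_n$ of the states converge uniformly to the solution of
$$\dot\eta=\varphi_x[t]\eta+Bv,\qquad\eta(0)=0.$$
The quotient of $\nabla L^i$ equals $Q_n(t)(\eta_n,v,0)$, where $Q_n(t)$ is the mean of the Hessian over a segment. The matrices $Q_n$ are uniformly bounded. Every subsequence has a further subsequence along which $(u_n,\theta_n)\to(\bar u,\bar\theta)$ almost everywhere, and along it $Q_n(t)\to\nabla^2L^i[t]$ almost everywhere. By dominated convergence, the quotients converge in $L^2$ to $\nabla^2L^i[\cdot](\eta,v,0)$.

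The same argument applies to $\varphi_x$ and $\nabla g^i$. By (9) and Gronwall's inequality, the quotients of $p$ converge uniformly. All these limits are bounded linear functions of $v$, so (11) gives (S2). □

*Proof of Theorem 4.1* By (11), conditions (10) say that $(\alpha^*,\theta^*)\in M(y^*)$. Cases (b) and (c) follow from Theorem 3.1 and Lemma 4.1.

Case (a) is the classical envelope argument (cf. [3]). By (H1), for $w$ near $\bar w$ there are minimizers $u(w)$, and $u(w)\to\bar u$ as $w\to\bar w$. The optimal value $V$ satisfies
$$f(w',u(w'))-f(w,u(w'))\le V(w')-V(w)\le f(w',u(w))-f(w,u(w)).$$
So $V$ is strictly differentiable at $\bar w$ with derivative $E$, and the coderivative at $y^*$ is $\{E^*y^*\}$. The last condition in (10) holds because $\bar u$ is optimal. □

Theorem 4.2 is proved by the four examples below. In each of them $\bar w=0$ and $\bar u=0$. Joint convexity and strong convexity are immediate from the formulas, so Lemma 3.1 applies. The control $\bar u$ is efficient because it is the unique minimizer of $J^1$. We write
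$$b_0=(1,-1),\qquad b_1=(2,1),\qquad b_2=(1,2).$$

**Example 4.1 (Four quadratic objectives)** Let $x$ and $\theta$ be scalar, let $u=(u_1,\dots,u_4)$ be unconstrained, and let
$$\dot x=u_3+u_4,\qquad x(0)=\alpha.$$
Put $\xi=x(1)$ and
$$Z=(Z_1,Z_2)=b_0\xi+b_1\int_0^1u_1\,dt+b_2\int_0^1u_2\,dt.$$
The costs are
$$\begin{aligned}
J^1&=\tfrac12\xi^2+\tfrac12\int_0^1\big[\tfrac14u_1^2+u_2^2+u_3^2+(1+t)u_4^2\big]dt,\\
J^2&=\tfrac12\xi^2+\tfrac12\int_0^1\big[u_1^2+\tfrac14u_2^2+(1+t)(u_3-t^2\theta)^2+(u_4+t^2\theta)^2\big]dt,\\
J^3&=J^1+Z_1,\qquad J^4=J^1+Z_2.
\end{aligned}$$
Then $\bar y=0$, $M(y^*)=\emptyset$ for $y^*>0$, $T_C=\{0\}$, and (R1)–(R3) hold.

Indeed, $J^1$ and $J^2$ have zero derivative at the origin, while
$$\nabla_uZ_1=(2,1,1,1),\qquad\nabla_uZ_2=(1,2,-1,-1).$$
Hence $\Lambda$ is the segment $[e_1,e_2]$, $I_0=\{3,4\}$, and $M(y^*)=\emptyset$ for $y^*>0$. We prove the other claims in four steps. Note that $Z$ is a linear function of the cost vector, namely $Z(y)=(y_3-y_1,y_4-y_1)$.

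*Step 1: the efficient controls.* For $\ell\in\Delta$, put $\lambda=\ell_2$ and $\mu=(\ell_3,\ell_4)\ge0$. Then
$$f_\ell=(1-\lambda)J^1+\lambda J^2+\langle\mu,Z\rangle.$$
With $q=\xi+\langle b_0,\mu\rangle$, $\gamma_1=4/(1+3\lambda)$ and $\gamma_2=4/(4-3\lambda)$, the minimizer satisfies
$$u_j=-\gamma_j\langle b_j,\mu\rangle\ \ (j=1,2),\qquad u_3=\frac{\lambda(1+t)t^2\theta-q}{1+\lambda t},\qquad u_4=\frac{-\lambda t^2\theta-q}{1+(1-\lambda)t}.\tag{12}$$
Put $m=\lambda(1-\lambda)$. Integrating $u_3+u_4$ gives $\xi-\alpha=\sigma_\lambda(\theta)-c_\lambda q$, where
$$\sigma_\lambda(\theta)=m\int_0^1\frac{t^3(2+t)\,\theta(t)}{1+t+mt^2}\,dt,\qquad c_\lambda=\int_0^1\frac{2+t}{1+t+mt^2}\,dt.$$
Solving for $\xi$, we obtain
$$Z=\rho_\lambda(w)b_0-G_\lambda\mu,\qquad\rho_\lambda(w)=\frac{\alpha+\sigma_\lambda(\theta)}{1+c_\lambda},\qquad G_\lambda=\sum_{j=0}^2\gamma_jb_jb_j^T,\tag{13}$$
where $\gamma_0=c_\lambda/(1+c_\lambda)$.

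Since $0<\gamma_0<1\le\gamma_1,\gamma_2$, the symmetric matrix $G_\lambda$ is positive definite and has positive entries. Furthermore,
$$G_0b_0=(7+2\gamma_0,\ 2-2\gamma_0)>0,\qquad G_1b_0=(-2+2\gamma_0,\ -7-2\gamma_0)<0.$$
So $\langle b_0,G_0\mu\rangle>0>\langle b_0,G_1\mu\rangle$ for every nonzero $\mu\ge0$. Therefore
$$G_\lambda\mathbb R^2_+\subset\mathbb R^2_+,\qquad G_0\mathbb R^2_+\cap G_1\mathbb R^2_+=\{0\}.\tag{14}$$

*Step 2: a family of inequalities for tangent vectors.* We claim that every $(h,k)\in T_C$ satisfies
$$\rho_\lambda(h)b_0-Z(k)\in G_\lambda\mathbb R^2_+\qquad\text{for all }\lambda\in[0,1].\tag{15}$$
By continuity, it suffices to treat a fixed $\lambda_0\in(0,1)$. Choose $\theta_0\ne0$ such that $\lambda\mapsto\sigma_\lambda(\theta_0)$ vanishes at $\lambda_0$ together with its derivative. This imposes only two linear conditions on $\theta_0$.

For $\varepsilon>0$, let $w^\varepsilon=(0,\varepsilon\theta_0)$. Let $u^\varepsilon$ be the minimizer at $w^\varepsilon$ for $(\lambda,\mu)=(\lambda_0,0)$, and let $y^\varepsilon$ be its cost. For this process, $\xi=q=0$, $Z=0$, $u_1=u_2=0$ and $u_3\ne0$. Hence
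$$\nabla_u(J^2-J^1)=-\lambda_0^{-1}\nabla_uJ^1=-\lambda_0^{-1}(0,0,u_3,(1+t)u_4)\neq0.$$
This vector, $\nabla_uZ_1$ and $\nabla_uZ_2$ are linearly independent.

Let $(w,y)\in\operatorname{gph}\mathcal F$ be at a small distance $\delta$ from $(w^\varepsilon,y^\varepsilon)$, with control $u$ and weights $(\lambda,\mu)$. Constants in this paragraph may depend on $\varepsilon$. Proposition 3.1, applied at $(w^\varepsilon,u^\varepsilon)$, gives $\|u-u^\varepsilon\|=O(\delta)$. Comparing the two stationarity equations, we find
$$(\lambda-\lambda_0)\nabla_u(J^2-J^1)(w^\varepsilon,u^\varepsilon)+\mu_1\nabla_uZ_1+\mu_2\nabla_uZ_2=O(\delta).$$
So $|\lambda-\lambda_0|+|\mu|=O(\delta)$. By the choice of $\theta_0$, $\rho_\lambda(w^\varepsilon)=O(\delta^2)$, and thus $\rho_\lambda(w)=\rho_{\lambda_0}(w)+O(\delta^2)$. By (13), the linear map
$$\Phi(w,y)=G_{\lambda_0}^{-1}\big(\rho_{\lambda_0}(w)b_0-Z(y)\big)$$
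satisfies $\Phi(w,y)=\mu+O(\delta^2)$ and $\Phi(w^\varepsilon,y^\varepsilon)=0$.

Since $\mu\ge0$, both components of $-\Phi$ are Fréchet normals to the graph at $(w^\varepsilon,y^\varepsilon)$. They do not depend on $\varepsilon$, and $(w^\varepsilon,y^\varepsilon)\to0$ as $\varepsilon\downarrow0$. By Lemma 2.1 they belong to $N_C$. This proves (15).

*Step 3: the tangent cone is trivial.* Let $(h,k)\in T_C$ with $h=(\alpha,\theta)$. Since $m=0$ at both ends of $[0,1]$, we have $\rho_0(h)=\rho_1(h)=:a$. Applying (15) at $\lambda=0,1$ and using (14), we get $Z(k)=ab_0$. Then (15) gives $(\rho_\lambda(h)-a)b_0\in\mathbb R^2_+$. The entries of $b_0$ have opposite signs, so $\rho_\lambda(h)=a$ for all $\lambda$.

This means that $\alpha=a(1+c_0)$ and $\sigma_\lambda(\theta)=a(c_\lambda-c_0)$. After division by $m$, the last equation becomes
$$\int_0^1\frac{t^2(2+t)}{1+t+mt^2}\Big(t\theta(t)+\frac a{1+t}\Big)dt=0,\qquad0<m\le\tfrac14.$$
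Expanding in powers of $m$ shows that the function
$$\frac{t^2(2+t)}{1+t}\Big(t\theta(t)+\frac a{1+t}\Big)$$
is orthogonal to every polynomial in $t^2/(1+t)$. Since $t^2/(1+t)$ is strictly increasing, these polynomials are dense in $C[0,1]$. Hence
$$\theta(t)=-\frac a{t(1+t)}\quad\text{almost everywhere.}$$
Since $\theta\in L^2$, we must have $a=0$. Thus $h=0$ and $Z(k)=0$. By Proposition 3.1, the functionals $\pm y_1$ and $\pm y_2$ are normals at the origin, so $k_1=k_2=0$. Therefore $k=0$.

It follows that $N_C=W^*\times\mathbb R^4$, and every value of the coderivative equals $W^*$.

*Step 4: conditions (R1)–(R3).* Lemma 3.1 gives (R1).

For (R2), let $(w,y)\in\operatorname{gph}(\mathcal F+\mathbb R^4_+)$, with $\delta=\|w\|+|y|$ small. Choose a control $u^\circ$ of norm $O(\delta)$ for which $Z=(-2\delta,-2\delta)$. Then $f^i(w,u^\circ)=O(\delta^2)$ for $i=1,2$, and $f^i(w,u^\circ)\le y_i$ for $i=3,4$.

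If $f(w,u^\circ)\le y$, take an efficient $u'$ with $f(w,u')\le f(w,u^\circ)$. Otherwise $\min(y_1,y_2)=O(\delta^2)$, and we take any efficient $u'$ with $f(w,u')\le y$. In both cases, one of the first two costs of $u'$ is $O(\delta^2)$. Both of these costs are at least $\frac18\|u'\|^2-C\|w\|^2$. So $\|u'\|=O(\delta)$ and $|f(w,u')|=O(\delta)$, as required.

For (R3), the graph of $F+\mathbb R^4_+$ is convex, hence regular. Comparing coefficients gives
$$4J^1-J^2\ge-C\|w\|^2,\qquad4J^2-J^1\ge-C\|w\|^2.$$
Therefore
$$T_B(0;\operatorname{gph}F)\subset\mathcal K:=\{(h,k):k_2\le4k_1,\ k_1\le4k_2\}.$$
By (H1) and the continuous differentiability of $f$, the cone $T_C(0;\operatorname{gph}F)$ contains $\mathcal L=W\times\{(0,0)\}\times\mathbb R^2$.

Given any control, add $\sqrt{8\tau}\,v$ to $u_1$, where $v\in L^2$ is a unit vector orthogonal to $u_1$ and to the constants. The cost changes by exactly $\tau(1,4,1,1)$. The same operation on $u_2$ changes it by $\tau(4,1,4,4)$. So these two directions are Clarke tangent to $\operatorname{gph}F$. Together with $\mathcal L$ they generate $\mathcal K$, which proves (R3).

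In the remaining examples the data do not depend on $\theta$.

**Example 4.2 (Three objectives of class $C^{1,1}$)** Let $\dot x=u\in\mathbb R^2$, $\mathcal U=U$ and $\xi=x(1)$. Let $\xi_+$ denote the componentwise positive part, and put
$$J^1=\tfrac12\int_0^1|u|^2dt+\tfrac32|\xi_+|^2,\qquad J^2=J^1+\langle b_1,\xi\rangle,\qquad J^3=J^1+\langle b_2,\xi\rangle.$$
Then $\Lambda=\{e_1\}$ and $I_0=\{2,3\}$. So $M(y^*)=\emptyset$ for $y^*>0$, but the coderivative at $y^*$ is nonempty.

Indeed, $\xi$ is a linear function of the cost vector $y$, because $\langle b_j,\xi\rangle=y_{j+1}-y_1$. By stationarity, efficient controls are constant and satisfy
$$\alpha-\xi-3\xi_+=\ell_2b_1+\ell_3b_2,\qquad\ell\in\Delta.$$
For $a=(2,-1)$ and $a=(-1,2)$, we have $\langle a,b_1\rangle\ge0$ and $\langle a,b_2\rangle\ge0$. So $\langle a,\xi+3\xi_+-\alpha\rangle\le0$ on $\operatorname{gph}\mathcal F$.

Equality holds at the points with $\ell=e_1$, $\xi=\pm\varepsilon b_0$ and $\alpha=\xi+3\xi_+$. Near these points, $\xi+3\xi_+=P\xi$, where $P=\operatorname{diag}(4,1)$ or $P=\operatorname{diag}(1,4)$. By Lemma 2.1, all four functionals $\langle Pa,\xi\rangle-\langle a,\alpha\rangle$ belong to $N_C$.

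The four vectors $Pa$ span $\mathbb R^2$ and satisfy
$$2(8,-1)+7(-4,2)+7(2,-4)+2(-1,8)=0.$$
So every vector in $\mathbb R^2$ is a nonnegative combination of them. Also $-y_1\in N_C$, since $J^1\ge0$. The identity
$$-\langle y^*,y\rangle=-(y_1^*+y_2^*+y_3^*)y_1-\langle y_2^*b_1+y_3^*b_2,\xi\rangle$$
now shows that, for each $y^*>0$, there is $w^*$ with $(w^*,-y^*)\in N_C$.

**Example 4.3 (Two objectives with a non-Lipschitz gradient)** Let $\omega$ be as in Theorem 4.2, and put $\Psi(r)=\int_0^{r_+}\omega$. Let $\dot x_1=u$, $\dot x_2=0$, $\mathcal U=U$ and $\xi=x_1(1)$, and put
$$J^1=\tfrac12\int_0^1u^2dt+\tfrac12\xi^2,\qquad J^2=\tfrac12\int_0^1u^2dt+\Psi\big(\xi^2-x_2(1)\big).$$
Since $\Psi$ is convex and nondecreasing, the costs are convex. Since $\omega$ is concave, $\nabla g^2$ has local modulus $O(\omega)$. For $y^*>0$ we have $M(y^*)=\{0\}$, but the coderivative contains a half-line.

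Indeed, let $\chi(\alpha)$ be the value of $J^1$ at the minimizer of $J^2$. Every efficient point satisfies $y_1\le\chi(\alpha)$, since otherwise that minimizer would dominate it. The minimizer is the constant control $\xi-\alpha_1$, where
$$\alpha_1-\xi=2\xi\,\omega(r_+),\qquad r=\xi^2-\alpha_2.$$

Fix $a>0$, and let $\alpha$ be at a small distance $\delta$ from $(a,a^2)$. If $r\le0$, then $\xi=\alpha_1$ and $\chi(\alpha)\le\alpha_2/2$. If $r>0$, then $\sqrt{\alpha_2}<\xi\le\alpha_1$. In that case $\alpha_1-\xi=O(\delta)$ and $\omega(r)=O(\delta)$, whence $r=o(\delta)$. Consequently,
$$\chi(\alpha)=\tfrac12(\xi-\alpha_1)^2+\tfrac12(\alpha_2+r)=\tfrac12\alpha_2+o(\delta).$$
So $y_1-\alpha_2/2$ is a Fréchet normal at the graph point with $\alpha=(a,a^2)$ and $y=(a^2/2,0)$. Letting $a\downarrow0$ shows that it belongs to $N_C$.

The functionals $-y_1$ and $-y_2$ belong to $N_C$ as well, since the costs are nonnegative. Thus the coderivative at $y^*>0$ contains $\alpha^*=(0,-\tau)$, $\theta^*=0$ for all $\tau\ge0$.

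**Example 4.4 (Two quadratic objectives and an active constraint)** Let $\dot x=u\in\mathbb R$ and $\mathcal U=\{u:\int_0^1u\,dt\ge0\}$, and put
$$J^1=\tfrac12\int_0^1u^2dt+\tfrac12x(1)^2,\qquad J^2=\tfrac12\int_0^1(u+1)^2dt.$$
Then $\bar y=(0,\frac12)$. For $y^*>0$ we have $M(y^*)=\{0\}$, but the coderivative contains a half-line.

Indeed, for $\alpha<0$ the minimizer of $J^1$ is $u=-\alpha/2$. Hence the efficient points satisfy $y_2\le\frac12(1-\alpha/2)^2$, with equality at this minimizer. Letting $\alpha\uparrow0$ in Lemma 2.1 gives $y_2+\alpha/2\in N_C$. All feasible cost vectors satisfy $y\ge\bar y$, so $-y_1,-y_2\in N_C$. Thus the coderivative at $y^*>0$ contains $(\tau,0)$ for all $\tau\ge0$.

This completes the proof of Theorem 4.2. □

*Proof of Corollary 4.1* The positive assertions follow from Lemma 3.1 and Theorem 4.1.

For the negative ones, let $\iota:\mathbb R^s\to\mathbb R^{s+1}$ repeat one coordinate. Replacing $f$ by $\iota f$ replaces $\mathcal F$ by $\iota\mathcal F$. Each side of (3) for the new problem at $y^*$ equals the same side for the old problem at $\iota^*y^*$. So a failure of (3) persists when an objective is repeated. Together with Theorem 4.2, where we take $\omega(r)=r^\beta$, this gives the table.

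Repeating an objective indexed in $I_0$ raises $|I_0|$ by one and preserves $\dim\Lambda$. Repeating any other objective raises $\dim\Lambda$ by one and preserves $|I_0|$. Example 4.2 has $(d,e)=(0,2)$, and Example 4.1 has $(d,e)=(1,2)$. All the required pairs are obtained from these two. □
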